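\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{prob}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{How Many Power Allocations Does Adaptive NOMA/OMA Need for Information Freshness in Large Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many different power allocations a base station (BS) needs in order to keep its clients up to date with adaptive non-orthogonal multiple access (NOMA)/orthogonal multiple access (OMA). We study a single-antenna Rayleigh downlink with statistical channel knowledge at the BS, a common fixed target rate $R$ and a per-slot power limit. The BS is confined to a menu of $m$ power allocations, chosen offline for the network, and may place any client on any superposition layer. We compare the resulting weighted average Age of Information (AoI) with the optimum under unrestricted power control, in large networks obtained by replicating an arbitrary set of clients. With one allocation, the worst-case ratio is unbounded. If every client has OMA success probability at least $e^{-A}$, this ratio is $(1+o(1))(\log_2A)/R$ as $A\to\infty$, and it tends to one as $A\to0$. With two allocations, the worst-case ratio is exactly $2$, and OMA together with one fixed NOMA allocation achieves this guarantee. With $m\ge2$ allocations, it lies between $1+1/(3m)$ and $1+14(\lceil R\rceil+4)/m$. For fixed $R$, therefore, $\Theta(1/\epsilon)$ allocations are sufficient, and in the worst case necessary, to come within a factor $1+\epsilon$ of the optimal large-network AoI. This number does not depend on the SNR, the distances, the weights or the number of distinct clients. For networks of any finite size, we show that two allocations come within a factor $4$.
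\end{abstract}

\section{Introduction}
The \textit{Age of Information} (AoI) of a client is the age of the newest status update that it holds \cite{kaul}. In a downlink, orthogonal multiple access (OMA) can refresh one client per slot. Non-orthogonal multiple access (NOMA) can refresh several, but each of them less reliably. Neither scheme is always the better one \cite{maatouk}.

Wang, Chen, Zhao, Li, Popovski and Vucetic \cite{wang} therefore let the base station (BS) choose a new power allocation in every slot, with OMA as a special case. For two clients, they solved a Markov decision process on a grid of power levels and eliminated the dominated part of the grid. For more clients, they proposed an algorithm that solves, in every slot, one convex program for each nonempty set of clients. Their simulations show that this adaptive scheme improves on OMA and on NOMA with a fixed number of served clients.

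The actions of this scheme form a continuum whose dimension grows with the network. The receivers must also be told which allocation is in use before they can cancel interference. This raises two questions. How much of the gain is due to changing the allocation at all? And how far can action elimination be pushed, if a small loss in AoI is acceptable? The difficulty is that a far client may need almost all of the transmit power, while the number of near clients that can be served alongside it depends on the small amount left over. A network can contain such conflicts on arbitrarily many scales, so it is not evident that any bounded number of allocations is enough.

\subsection{Contributions}
We call a power allocation a \emph{mode}. Let $\Gamma_m$ be the worst-case factor by which the optimal AoI of a large replicated network increases when the BS may use only $m$ modes. The modes are tuned to the network, and clients may be assigned to layers in any order. For Rayleigh fading and a fixed common rate $R$, we obtain the following results.
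\begin{itemize}
\item For one mode, we show that $\Gamma_1=\infty$ and find its growth. If all OMA success probabilities are at least $e^{-A}$, adapting the allocation gains at most a factor $(1+o(1))(\log_2A)/R$ as $A\to\infty$, and some networks attain this gain. The gain disappears as $A\to0$.
\item For two modes, we prove that $\Gamma_2=2$. Switching between OMA and a single fixed NOMA mode achieves this factor, and no other way of choosing two modes has a better worst case. Such a pair also gives a factor $4$ in every finite network, without replication.
\item For $m\ge2$ modes, we prove that
\[
1+\frac1{3m}\le\Gamma_m\le1+\frac{14(\lceil R\rceil+4)}{m}.
\]
In large networks, all but $O(1/\epsilon)$ power allocations can thus be eliminated at the cost of a factor $1+\epsilon$, and this order cannot be improved.
\end{itemize}
The lower bounds apply to all history-dependent and randomized policies. They already hold for equal weights, and against a benchmark that uses the distance-based decoding order of \cite{wang}.

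\subsection{Related Work}
The closest work is \cite{wang} and its two-client predecessor \cite{wangisit}. We take the channel model and the objective from them. They do not bound the loss caused by a limited set of power allocations. Later studies of freshness under NOMA include \cite{qiao,vaoi,vaoiup}. In particular, the authors of \cite{vaoi} proved a factor-two guarantee for the version age with instantaneous channel knowledge, using powers that vary with the channel state and with the served set. The throughput lower bound on AoI, and the factor-two guarantee of stationary randomized scheduling, appear in \cite{kadota}. We adapt both arguments.

Fixed and dynamic power allocation for NOMA have been analyzed for rate objectives in \cite{ding,petrova}, and the loss due to quantized channel feedback was bounded in \cite{liu}. With statistical channel knowledge, the best decoding order is known to depend on outage targets or weights as well as on distance \cite{zhang,shi}, which is why we leave the order free. The effective powers used below are standard \cite{xu,wang}. We know of no earlier bound on the AoI loss in terms of the number of power allocations.

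Several of our tools come from approximation algorithms. Cutting a sorted fractional assignment into pieces of unit mass is due to Shmoys and Tardos \cite{st}. Moving each group of items into the places of the preceding group is the linear grouping of Fernandez de la Vega and Lueker \cite{fl}. Karmarkar and Karp \cite{kk} combined grouping with sparse solutions of a linear program. To obtain the order $1/m$ without a logarithmic factor, we add a second-order estimate that uses Rayleigh fading and the optimality of the benchmark. It is related to the quadratic convergence of piecewise linear approximations of convex functions \cite{rote}.

\subsection{Organization}
Section II gives the model and the problem. Section III treats one and two modes, and Section IV treats larger menus. Section V contains an example and discusses the scope of the results. Section VI concludes. The proofs are in the appendices.

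\section{System Model}
A single-antenna BS sends status updates to $N$ clients in time slots. It can generate a fresh update for any client in any slot, and it learns at the end of the slot which updates were received. The AoI $\Delta_i(t)$ of client $i$ is reset to $1$ after a delivery and otherwise grows by $1$. Given weights $w_i>0$, the cost of a policy $\pi$ is
\begin{equation}
\bar\Delta(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\left[\sum_{t=1}^T\sum_{i=1}^Nw_i\Delta_i(t)\right].
\end{equation}
Since we study ratios of costs, the weights need not sum to one.

The channel power gain of client $i$ is $d_i^{-\tau}|g_i(t)|^2$, where $d_i$ is its distance, $\tau$ is the path loss exponent, and the $g_i(t)\sim\mathcal{CN}(0,1)$ are independent across clients and slots. Each client knows its own channel, whereas the BS knows only the statistics. All updates have rate $R>0$. With $\rho$ denoting the transmission SNR at full power, put
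\[
q=2^R,\qquad a_i=\frac{(q-1)d_i^\tau}{\rho}.
\]
Under OMA, client $i$ succeeds with probability $e^{-a_i}$.

In each slot, the BS superposes $K$ layers with power fractions $p_1,\dots,p_K$, where $\sum_kp_k\le1$. The client on layer $k$ decodes layers $1,\dots,k$ in turn, treating later layers as noise. Define the effective powers
\[
u_k=p_k-(q-1)\sum_{l>k}p_l,\qquad\text{so that}\qquad\sum_kp_k=\sum_kq^{k-1}u_k.
\]
The SINR of layer $l$ at client $i$ reaches $q-1$ exactly when $|g_i|^2u_l\ge a_i$. The outcome on layer $k$ thus depends only on $\min_{l\le k}u_l$. As in \cite[Lemma 1]{wang}, we may replace $u_k$ by this minimum. We may also drop the layers on which it is not positive.

\begin{definition}
A \emph{mode} is a finite sequence $\mathbf u=(u_1,\dots,u_K)$ with $u_1\ge\dots\ge u_K>0$ and
\begin{equation}
P(\mathbf u):=\sum_{k=1}^Kq^{k-1}u_k\le1.
\end{equation}
Client $i$ succeeds on layer $k$ with probability $e^{-a_i/u_k}$. OMA is the mode $(1)$.
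\end{definition}

Every mode arises from a power allocation. From now on, the \emph{power} of a layer means $u_k$. Sorting a positive sequence in nonincreasing order does not increase $P$, and neither does deleting entries. Zero entries are always omitted.

In each slot, a policy chooses a mode and assigns distinct clients to some of its layers. The remaining layers are \emph{idle} and carry dummy data. The choice may be randomized and may depend on the whole history. Let $\bar\Delta_*$ be the infimum of $\bar\Delta(\pi)$ over all policies. Let $\bar\Delta_m$ be the infimum over all menus of at most $m$ modes and all policies confined to the menu.

To describe large networks, we replace each client $i$ by a \emph{class} of $n$ clients with parameter $a_i$ and weight $w_i/n$. We write $\bar\Delta_*^{(n)}$ and $\bar\Delta_m^{(n)}$ for the optimal costs of this $n$-fold network.

\begin{prob}\label{prob}
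For fixed $R$, determine
\begin{equation}\label{gamma}
\Gamma_m=\sup_{N,\,(a_i),\,(w_i)}\ \lim_{n\to\infty}\frac{\bar\Delta_m^{(n)}}{\bar\Delta_*^{(n)}}.
\end{equation}
\end{prob}
We write $\Gamma_m(A)$ for the same supremum restricted to $\max_ia_i\le A$.

\section{Policies with One or Two Modes}
In this section, we first express Problem \ref{prob} in terms of throughputs. We then give one tool for upper bounds and one for lower bounds, and apply them to $m=1$ and $m=2$.

\subsection{Throughput Formulation}
A \emph{labeled mode} is a mode in which each layer is idle or is labeled by a class. A class may label several layers. A \emph{plan} is a finitely supported probability distribution on labeled modes. Its throughputs and its objective are
\begin{equation}
f_i=\mathbb E\sum_{k\text{ labeled }i}e^{-a_i/u_k},\qquad\Phi=\sum_{i=1}^N\frac{w_i}{f_i}.
\end{equation}
Let $\Phi_*$ be the infimum of $\Phi$ over all plans. Let $\Phi_m$ be the infimum over plans that use at most $m$ modes, each with any number of labelings.

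\begin{lemma}\label{fluid}
We have $\bar\Delta_m^{(n)}\ge n\Phi_m/2$ for every $n$, and $\bar\Delta_m^{(n)}/n\to\Phi_m/2$. The same holds with $*$ in place of $m$. The limit in \eqref{gamma} therefore exists and equals $\Phi_m/\Phi_*$.
\end{lemma}
\begin{proof}See Appendix \ref{Afluid}.\end{proof}

The policy that attains the limit is simple. It draws a labeled mode from a near-optimal plan in each slot and gives the layers of each class to the oldest clients of that class.

\subsection{Mode Merging}
Represent a plan as a step function of a uniform variable $\omega\in[0,1]$. A \emph{request} is a pair $(\omega,k)$ such that layer $k$ is labeled at $\omega$. It has the class and the power of that layer. The \emph{mass} of a set of requests is the expected number of its members in a slot. Sets of mass zero are ignored throughout.

Order the requests by decreasing power, breaking ties by increasing $k$ and then by $\omega$. Lay them out in this order from position $0$, with mass as length. Let $U(x)$ be the power at position $x>0$, taken to be left-continuous and equal to zero beyond the last request.

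\begin{lemma}\label{merge}
If every mode of a plan satisfies $P(\mathbf u)\le B$, then $\sum_{k\ge1}q^{k-1}U(k)\le B$.
\end{lemma}
\begin{proof}See Appendix \ref{Amerge}.\end{proof}

Thus $(U(1),U(2),\dots)$ is a single mode whose $k$th layer is strong enough for every request in $(k,k+1]$. Only the requests in $(0,1]$ are left without a layer.

We say that some layers \emph{serve} a set of requests if their labels are drawn from that set in proportion to mass, independently for different layers. Suppose that the set has mass at most $x$, that the transmission times of the layers add up to $\lambda$, and that each layer has at least the power of each request. Then every request receives at least $\lambda/x$ times its original throughput.

\subsection{The Conflict Between Far and Near Clients}
The \emph{residual} of a mode is $\delta=\sum_{k\ge2}q^{k-2}u_k$, the transmit power spent outside its first layer. Let
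\[
\psi(x)=\sum_{k\ge0}e^{-xq^k}.
\]
This function decreases to $\psi(\infty)=0$, and $\psi(q^{-K})\le K+\psi(1)$ for integers $K\ge0$.

\begin{lemma}\label{resid}
In a labeled mode with residual $\delta$, the throughput $f$ of a class with parameter $a$ satisfies
\begin{equation}\label{near}
f\le1+\psi(a/\delta)\le1+\psi(a).
\end{equation}
If $a\ge1$, then the first layer contributes at most $e^{-a\delta}$ to $e^af$, and all other layers together contribute at most $2e^{-a}$.
\end{lemma}
\begin{proof}See Appendix \ref{Aladder}.\end{proof}

A far class therefore needs a small residual, while a near class needs a residual that is not too small. The following \emph{ladder network} repeats this conflict on $M$ scales. For a large integer $s$ and $j=1,\dots,M$, it has a far class with parameter $A_j$ and a near class with parameter $b_j$, where
\[
A_j=q^{2s^j},\qquad b_j=q^{-s^{j+1}}.
\]
Let $x_j$ be the throughput of far class $j$ multiplied by $e^{A_j}$. Let $y_j$ be the throughput of near class $j$ divided by $s^{j+1}$. By choosing the weights, we can make $\Phi$ any positive combination of the $1/x_j$ and $1/y_j$. The \emph{level} of a mode is the largest $j\in\{2,\dots,M\}$ with $\delta\le q^{-s^j}$, or $1$ if there is no such $j$.

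\begin{lemma}\label{ladder}
Fix $M$ and let $s\to\infty$.
\begin{itemize}
\item[a)] Uniformly over labeled modes of level $j$, we have $\sum_ix_i\le1+o(1)$ and $\max_iy_i\le1+o(1)$. Moreover, $x_i=o(1)$ for $i>j$, and $y_i=o(1)$ for $i<j$.
\item[b)] For each $j$, some labeled mode has $x_j=1-o(1)$ and $y_i=1-o(1)$ for all $i\ge j$. Its labels appear in order of nonincreasing distance.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{Aladder}.\end{proof}

\subsection{Loss with One and Two Modes}
A one-mode policy can still choose its clients according to their ages. Pure OMA and NOMA with any fixed power allocation are both of this kind. The next theorem thus measures what is gained by adapting the allocation itself.

\begin{theorem}\label{T1}
For fixed $R$,
\begin{align}
\Gamma_1(A)&=(1+o(1))\frac{\log_2A}{R}&&\text{as }A\to\infty,\label{T1a}\\
\Gamma_1(A)&\le1+(4+o(1))\frac{R}{\log_2(1/A)}&&\text{as }A\to0.\label{T1b}
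\end{align}
In particular, $\Gamma_1=\infty$.
\end{theorem}
\begin{proof}See Appendix \ref{AT1}.\end{proof}

One additional mode makes the loss bounded.

\begin{theorem}\label{T2}
For every $R>0$, we have $\Gamma_2=2$. Moreover, $\bar\Delta_2\le4\bar\Delta_*$ in every finite network. Both upper bounds hold when one of the two modes is required to be OMA.
\end{theorem}
\begin{proof}See Appendix \ref{AT2}.\end{proof}

\section{Extension to Multiple Modes $m>2$}
We now determine how fast the loss vanishes as the menu grows.

\begin{theorem}\label{T3}
For every $R>0$ and $m\ge2$,
\begin{equation}
1+\frac1{3m}\le\Gamma_m\le1+\frac{14(\lceil R\rceil+4)}{m}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{AT3l} for the lower bound and Appendix \ref{AT3u} for the upper bound.\end{proof}

The lower bound uses a ladder with many more levels than modes. The upper bound compresses an optimal plan, and it rests on the two steps below. Fix integers $K\ge L\ge7$, and put $\epsilon=1/L$ and $\kappa=\lceil R\rceil+1$.

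\subsection{Step 1: Pricing the Layers}
Consider the plans whose modes have at most $K$ layers. Their throughput vectors form a compact convex set, because a missing layer can be treated as one of power zero. Choose a plan that minimizes $\Phi$ among them, with throughputs $f_i^*>0$ and objective $V$. Note that $V\to\Phi_*$ as $K\to\infty$. Define
\begin{equation}\label{prices}
c_i=\frac{w_i}{V(f_i^*)^2},\qquad\varphi(z)=\max_ic_ie^{-a_iz}.
\end{equation}
First-order optimality gives $\sum_ic_if_i\le\sum_ic_if_i^*=1$ for every labeled mode with at most $K$ layers. Equality must then hold for each labeled mode that the chosen plan uses. Since each layer can be labeled with the class that attains the maximum in \eqref{prices}, we obtain two properties.
\begin{itemize}
\item[(P1)] Every mode with at most $K$ layers satisfies $\sum_k\varphi(1/u_k)\le1$.
\item[(P2)] Every request of the chosen plan, with class $i$ and power $1/z$, satisfies $c_ie^{-a_iz}=\varphi(z)$.
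\end{itemize}
We call $\varphi(z)$ the \emph{price} of the request. The \emph{value} of a set of requests is the integral of the price with respect to mass. All requests together have value $1$.

\subsection{Step 2: Grouping Interchangeable Requests}
Call a request \emph{large} if its power is at most $1/2$ and its price exceeds $\epsilon$. Large requests can belong to arbitrarily many classes. Nevertheless, they fall into few cells, within which they can exchange layers at little cost.

\begin{lemma}\label{cells}
The large requests can be partitioned into at most $(2\kappa+3)L-1$ cells, according to their classes and powers, with the following property. If a cell contains a request of class $i$ and a request of power $1/z'$, then
\begin{equation}\label{swap}
c_ie^{-a_iz'}\ge e^{-\epsilon}\varphi(z').
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{Acells}.\end{proof}

It is therefore enough to preserve one number for each cell, namely its value. The other requests are handled by linear grouping and by Lemma \ref{merge}, which requires preserving at most $3L$ further numbers. Carath\'eodory's theorem then yields a menu of $O(\kappa L)$ modes.

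\section{An Example and Discussions}
\subsection{The two-mode construction}
Let $R=1$, and suppose that a plan uses the modes $(0.4,0.2,0.05)$ and $(0.8,0.1)$ equally often, with no idle layers. Its requests have powers $0.8,0.4,0.2,0.1,0.05$, each with mass $1/2$. Hence $U(1)=0.4$, $U(2)=0.1$ and $U(3)=0$, and the merged mode is $(0.4,0.1)$. OMA serves the requests of powers $0.8$ and $0.4$. The first merged layer serves those of powers $0.2$ and $0.1$, and the second serves that of power $0.05$. Using each of the two modes half of the time gives every class at least half of its original throughput.

\subsection{Robustness of the lower bounds}
The lower bounds do not depend on unequal weights. A class of weight $\nu^2w$, with $\nu$ an integer, can be replaced by $\nu$ identical classes of weight $w$. This changes neither $\Phi_m$ nor $\Phi_*$, since it is optimal to split the throughput equally among them. Up to scaling, any weight vector can be approximated by squares of integers with arbitrarily small relative error. The suprema $\Gamma_m$ and $\Gamma_m(A)$ are thus unchanged if all weights must be equal.

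They also do not depend on giving the benchmark a free decoding order. Every benchmark plan in our lower bounds decodes farther clients first. After its idle layers are deleted, it uses only actions allowed in \cite{wang}, with ties in distance broken in any fixed way.

Finally, they remain valid if the BS may switch off idle layers while keeping the other transmit powers fixed. In that case, let $\delta$ be the transmit power outside the strongest layer of the menu entry. Among the first $k$ surviving layers, at least $k-1$ differ from the strongest, and these need transmit power at least $q^{k-2}u_k$. Hence the inequalities \eqref{three}, on which the converses rest, still hold.

\subsection{Limitations}
The networks in the lower bounds have very large differences in path loss, so the loss in a typical cell may be much smaller. Our upper bounds use the freedom to place any client on any layer. Apart from the factor $4$ in Theorem \ref{T2}, they concern the limit $n\to\infty$. The menus are built from an optimal or near-optimal plan, and we do not bound the offline cost of finding that plan.

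\section{Conclusions}
We quantified how many power allocations adaptive NOMA/OMA needs in large replicated Rayleigh networks with a fixed common rate. A single allocation can lose an unbounded factor, which grows doubly logarithmically in the inverse success probability of the weakest client. Switching between OMA and one fixed NOMA allocation reduces the worst-case loss to exactly $2$. With $m\ge2$ allocations, the worst-case loss is $1+\Theta(1/m)$. The exact value of $\Gamma_m$ for $m\ge3$, and whether it depends on $R$, remain open.

\appendices

\section{Proof of Lemma \ref{fluid}}\label{Afluid}
\emph{Lower bound.} We follow the counting argument of \cite{kadota}. Fix a policy of finite cost in the $n$-fold network. Let $D_i$ be the number of deliveries to class $i$ in slots $1,\dots,T$. They cut the $nT$ client-slots of the class into at most $D_i+n$ runs. A run of length $x$ has age sum at least $x^2/2$, so the age sum of the class is at least $(nT)^2/(2(D_i+n))$. With $f_i^T=\mathbb ED_i/T$, Jensen's inequality shows that the expected average cost up to time $T$ is at least
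\begin{equation}\label{count}
\frac n2\sum_i\frac{w_i}{f_i^T+n/T}.
\end{equation}
The fading in a slot is independent of the decision for that slot. Hence $(f_i^T)$ is the mean throughput vector of the labeled mode used in a uniformly random slot. The mean of a bounded random vector in $\mathbb R^N$ lies in the convex hull of its range. Thus $(f_i^T)$ is the throughput vector of a plan made of labeled modes that the policy uses. As the cost is finite, each $f_i^T$ stays bounded away from zero for large $T$, and the term $n/T$ in \eqref{count} is negligible. This proves the lower bounds.

\emph{Upper bound.} Fix a plan with all $f_i>0$ and at most $K$ layers per mode, and let $n\ge K$. Keep each class in a queue, oldest first. In each slot, draw a labeled mode independently from the plan. Give the layers labeled $i$, in any order, to the first clients in queue $i$. Move successful clients to the back.

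The numbers of deliveries to class $i$ in successive slots are i.i.d., are bounded by $K$, and have mean $f_i$. Given the past, the client at the front succeeds with probability at least some $\gamma>0$ that does not depend on $n$.

Consider a client that has just received an update, and let $X$ be the time until its next delivery. Let $T_1$ be the time until its class has received $n$ more updates. Let $T_2$ be the further time until $K$ deliveries have occurred at the front of the queue. While the client is outside the first $K$ positions, every delivery in its class moves it forward. It therefore reaches these positions by time $T_1$. After that, each delivery at the front is its own or moves it forward. Hence $X\le T_1+T_2$.

Hoeffding's inequality gives $\mathbb ET_1^2=(1+o(1))n^2/f_i^2$. Also, $T_2$ is stochastically dominated by a sum of $K$ geometric variables with parameter $\gamma$. Uniformly in the past, the expected age sum of the run is therefore
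\[
\mathbb E\frac{X(X+1)}2\le(1+o(1))\frac{n^2}{2f_i^2}.
\]
Runs start at rate $f_i$, and the $n$ initial runs have finite expected age sum. After multiplying by $w_i/n$ and summing over $i$, the cost is at most $(1+o(1))n\Phi/2$. Taking the infimum over plans proves the limits.

Finally, OMA gives $\Phi_m<\infty$. The inequality $u_k\le q^{1-k}$ bounds all throughputs, so $\Phi_*>0$. This completes the proof.

\section{Proof of Lemma \ref{merge}}\label{Amerge}
The function $F(x)=(q^x-1)/(q-1)$ is increasing and convex. For any nonincreasing sequence $\mathbf u$,
\[
P(\mathbf u)=\int_0^\infty F\big(\#\{k:u_k\ge y\}\big)\,dy.
\]
Let $Y(y)$ be the random number of requests of power at least $y$ in a slot. For $y>0$, we have $U(k)\ge y$ if and only if $k\le\mathbb EY(y)$. By Jensen's inequality,
\[
\sum_{k\ge1}q^{k-1}U(k)=\int_0^\infty F\big(\lfloor\mathbb EY(y)\rfloor\big)\,dy\le\mathbb E\int_0^\infty F(Y(y))\,dy\le B.
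\]
This completes the proof.

\section{Proofs of Lemmas \ref{resid} and \ref{ladder}}\label{Aladder}
\emph{Lemma \ref{resid}.} The definitions of a mode and its residual give
\begin{equation}\label{three}
u_1\le1-\delta,\qquad u_k\le\frac1k,\qquad u_k\le\delta q^{2-k}\quad(k\ge2).
\end{equation}
The last inequality, together with $\delta\le1$, gives \eqref{near}. The first gives $e^ae^{-a/u_1}\le e^{-a\delta}$. For $a\ge1$, the second gives $e^a\sum_{k\ge2}e^{-a/u_k}\le\sum_{k\ge2}e^{-a(k-1)}\le2e^{-a}$.

\emph{Lemma \ref{ladder}a).} We apply Lemma \ref{resid}. The first layer has at most one label, so $\sum_ix_i\le1+2Me^{-A_1}$. If $i>j$, then $\delta>q^{-s^i}$ and $A_i\delta>q^{s^i}$, so $x_i=o(1)$. Near class $i$ always has throughput at most $1+s^{i+1}+\psi(1)$, so $y_i\le1+o(1)$. If $i<j$, then $\delta\le q^{-s^j}\le b_i$. Its throughput is then at most $1+\psi(1)$, so $y_i=o(1)$.

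\emph{Lemma \ref{ladder}b).} Put $K=s^{M+1}$ and
\[
u_1=1-q^{-3s^j},\qquad u_k=\frac{q^{-3s^j}q^{1-k}}{K}\quad(2\le k\le K).
\]
This is a mode for large $s$. Give the first layer to far class $j$. Since $A_j(1/u_1-1)\le2q^{-s^j}$, we have $x_j=1-o(1)$. For each $i\ge j$, give near class $i$ the layers with $s^i<k\le s^{i+1}-4s^i$. These ranges are disjoint and follow the distance order. On each of these $s^{i+1}-5s^i$ layers,
\[
\frac{b_i}{u_k}=Kq^{k-1+3s^j-s^{i+1}}\le s^{M+1}q^{-s}=o(1).
\]
Hence $y_i=1-o(1)$. This completes the proof.

\section{Proof of Theorem \ref{T1}}\label{AT1}
By Lemma \ref{fluid}, it suffices to compare $\Phi_1$ with $\Phi_*$.

\emph{Upper bound in \eqref{T1a}.} Take any plan. Let $h=\lceil\log_q(A\ln A)\rceil+2$ and $\eta=q^{2-h}\le1/(A\ln A)$. Consider the sequence
\[
(1-\eta,\ U(h),\ U(2h),\ \dots).
\]
Since $k\le kh+1-h$ for $k\ge1$, Lemma \ref{merge} gives
\[
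\sum_{k\ge1}q^kU(kh)\le\eta\sum_{k\ge1}q^{kh-1}U(kh)\le\eta.
\]
The sequence is therefore a mode, after sorting if necessary. Let the layer of power $U(kh)$ serve the requests in $(kh,(k+1)h]$. Let the layer of power $1-\eta$ serve those in $(0,h]$. No request has power above $1$, so this layer multiplies their success probabilities by at least $e^{-A\eta/(1-\eta)}=1-o(1)$. Every class keeps at least a fraction $(1-o(1))/h$ of its throughput. Hence $\Gamma_1(A)\le(1+o(1))\log_qA$.

\emph{Lower bound in \eqref{T1a}.} Let $\Lambda=\log_q(A/\ln A)$, and take two classes with
\[
a_1=A,\quad w_1=\frac{e^{-A}}{\ln A},\qquad a_2=\frac{\ln A}{A}=q^{-\Lambda},\quad w_2=\Lambda.
\]
The benchmark serves class $1$ by OMA with probability $(\ln A)^{-1/2}$. Otherwise it gives class $2$ all layers of the mode $u_k=q^{1-k}/K$, $1\le k\le K$, where $K=\lfloor\Lambda-2\log_q\Lambda\rfloor$. On these layers, $a_2/u_k\le Kq^{K-\Lambda}\le1/\Lambda$. Thus $w_1/f_1=o(1)$ and $f_2=(1-o(1))\Lambda$, so $\Phi_*\le1+o(1)$.

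Now take a single mode with residual $\delta$, and apply Lemma \ref{resid}. If $A\delta\ge\sqrt{\ln A}$, then for large $A$,
\[
\frac{w_1}{f_1}\ge\frac{1}{\big(e^{-\sqrt{\ln A}}+2e^{-A}\big)\ln A}\ge\Lambda.
\]
Otherwise $a_2/\delta>\sqrt{\ln A}$, so $f_2\le1+o(1)$ and $w_2/f_2\ge(1-o(1))\Lambda$. Hence $\Phi_1\ge(1-o(1))\log_qA$.

\emph{Proof of \eqref{T1b}.} Let $j$ be the largest integer with $\sqrt A\,(q^j-1)/(q-1)\le1-1/q$. Then $j=(\frac12+o(1))\log_q(1/A)$. Take any plan, put $h=1+2/j$, and define
\[
v_0=\sqrt A,\qquad v_k=\min\{\sqrt A,\,U(kh)\}\quad(k\ge1).
\]
For $k\ge j$ we have $kh\ge k+2$. By Lemma \ref{merge},
\[
\sum_{k\ge0}q^kv_k\le1-\frac1q+\sum_{k\ge j}q^kU(k+2)\le1,
\]
so $(v_0,v_1,\dots)$ is a mode. Let the layer of power $v_k$ serve the requests in $(kh,(k+1)h]$. Each request gets either at least its original power or the power $\sqrt A$. In the second case, it succeeds with probability at least $e^{-\sqrt A}$. Hence $\Gamma_1(A)\le he^{\sqrt A}$, which gives \eqref{T1b}. This completes the proof.

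\section{Proof of Theorem \ref{T2}}\label{AT2}
\emph{Upper bound for large networks.} Take any plan. With probability $1/2$, use OMA to serve the requests in $(0,1]$. Otherwise use the mode $(U(1),U(2),\dots)$ of Lemma \ref{merge}, with layer $k$ serving the requests in $(k,k+1]$. Every class keeps at least half of its throughput, so $\Phi_2\le2\Phi_*$.

\emph{Upper bound for finite networks.} Take a policy $\pi$ of finite cost and any $\eta>0$. The lower bound argument of Appendix \ref{Afluid}, with $n=1$, gives a plan with $\Phi\le2\bar\Delta(\pi)+\eta$ in which no client labels two layers of the same labeled mode. For $k\ge0$, let $\mu_{ik}$ be the mass of the requests of client $i$ in $(k,k+1]$. All row and column sums of this matrix are at most $1$. By the Birkhoff--von Neumann theorem, a nonnegative matrix with this property is a convex combination of incidence matrices of matchings.

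Make the following choice independently in each slot. With probability $1/2$, use OMA and select client $i$ with probability $\mu_{i0}$. Otherwise use the merged mode and a random matching that puts client $i$ on layer $k\ge1$ with probability $\mu_{ik}$. Client $i$ then succeeds independently in each slot with probability at least $f_i/2$, so its average age is at most $2/f_i$. The cost is at most $2\Phi\le4\bar\Delta(\pi)+2\eta$. Hence $\bar\Delta_2\le4\bar\Delta_*$.

\emph{Lower bound.} Take the ladder with $M=3$, and keep only far classes $2,3$ and near classes $1,2$. For a fixed $\eta\in(0,1/2)$, choose the weights so that
\[
\Phi=\frac1{x_2}+\frac1{y_2}+\frac{\eta^2}{x_3}+\frac{\eta^2}{y_1}.
\]
Using the labeled modes of Lemma \ref{ladder}b) for $j=1,2,3$ with probabilities $\eta,1-2\eta,\eta$ gives
\[
\Phi_*\le\frac2{1-2\eta}+2\eta+o(1).
\]
A two-mode plan with $\Phi\le4$ has $x_3\ge\eta^2/4$ and $y_1\ge\eta^2/4$. By Lemma \ref{ladder}a), for large $s$ one of its modes has level $3$ and the other has level $1$. Let $\lambda$ be the probability of the former. Then $x_2\le\lambda+o(1)$ and $y_2\le1-\lambda+o(1)$, so
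\[
\Phi\ge\frac4{x_2+y_2}\ge4-o(1).
\]
Letting $s\to\infty$ and then $\eta\to0$ gives $\Gamma_2\ge2$. This completes the proof.

\section{Proof of the Lower Bound in Theorem \ref{T3}}\label{AT3l}
Take the ladder with $M$ levels and choose the weights so that
\[
\Phi=\sum_{i=1}^M\left(\frac i{x_i}+\frac{i^2}{y_i}\right).
\]
Using the $M$ labeled modes of Lemma \ref{ladder}b) equally often gives $x_i\ge(1-o(1))/M$ and $y_i\ge(1-o(1))i/M$. Hence $\Phi_*\le M^2(M+1)+o(1)$.

Consider a plan with at most $m$ modes, and let $\mathcal S$ be the set of their levels. If $M\notin\mathcal S$, then $x_M=o(1)$ and $\Phi\to\infty$, uniformly over such plans. We may therefore assume $M\in\mathcal S$. Put $\sigma(i)=\min\{j\in\mathcal S:j\ge i\}$. If $j\in\mathcal S$, then $\sigma(i)\le j$ for all $i\le j$. By Lemma \ref{ladder}a), every labeled mode of level $j$ satisfies
\[
\sum_i\sigma(i)x_i+\sum_iy_i\le j+(M-j+1)+o(1)=M+1+o(1).
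\]
The plan satisfies the same bound by averaging. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{cs}
(M+1+o(1))\,\Phi\ge\Big(\sum_i\sqrt{i\sigma(i)}+\sum_ii\Big)^2=\big(M(M+1)+\Xi\big)^2,
\end{equation}
where $\Xi=\sum_i(\sqrt{i\sigma(i)}-i)$.

The set $\mathcal S$ cuts $\{1,\dots,M\}$ into at most $m$ intervals on which $\sigma$ is constant. On such an interval $\{i_0+1,\dots,i_0+\ell\}$, we have $\sigma=i_0+\ell$. Since $\sqrt{(i_0+k)(i_0+\ell)}\ge i_0+\sqrt{k\ell}$, the interval contributes to $\Xi$ at least
\[
\sum_{k=1}^\ell\big(\sqrt{k\ell}-k\big)\ge\frac23\ell^2-\frac{\ell(\ell+1)}2=\frac{\ell^2}6-\frac\ell2.
\]
The lengths sum to $M$, so $\Xi\ge M^2/(6m)-M/2$. Substituting into \eqref{cs} and letting $s\to\infty$, we get
\[
\Gamma_m\ge\left(1+\frac{M/(6m)-1/2}{M+1}\right)^2.
\]
Letting $M\to\infty$ gives $\Gamma_m\ge(1+\frac1{6m})^2\ge1+\frac1{3m}$. This completes the proof.

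\section{Proof of Lemma \ref{cells}}\label{Acells}
Write $\varphi_l=\varphi(2^l)$. Property (P1) for OMA gives $\varphi_0\le1$. Since $2^\kappa\ge2q$, the sequence $u_k=2^{-j-\kappa(k-1)}$, $1\le k\le L$, is a mode for each $j=1,\dots,\kappa$. Adding (P1) over these $\kappa$ modes gives
\begin{equation}\label{sumphi}
\sum_{l=1}^{\kappa L}\varphi_l\le\kappa.
\end{equation}
As $\varphi$ is decreasing, $\varphi_{\kappa L}\le\epsilon$. We may assume that large requests exist, so that $\varphi_1>\epsilon$. Let $l^*\le\kappa L-1$ be the largest index with $\varphi_{l^*}>\epsilon$. Every large request, of power $1/z$, has $z\in[2^l,2^{l+1})$ for some $1\le l\le l^*$.

Associate the point $(z,a_i)$ with a request of class $i$ and power $1/z$. The function $\ln\varphi$ is convex and strictly decreasing, and by (P2), $-a_i$ is a subgradient of it at $z$. This has two consequences. First, of two such points, the one with strictly larger $z$ cannot have strictly larger $a_i$. Second, comparison with the chord over $[2^{l-1},2^l]$ shows that $z\ge2^l$ implies
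\[
a_i\le2^{1-l}\beta_l,\qquad\text{where }\beta_l=\ln(\varphi_{l-1}/\varphi_l)>0.
\]

The points with $z\in[2^l,2^{l+1})$ thus lie in the rectangle $[2^l,2^{l+1})\times(0,2^{1-l}\beta_l]$, whose area is $2\beta_l$. Divide it into a $G_l\times G_l$ grid of equal half-open boxes, where $G_l=\lceil\sqrt{2L\beta_l}\rceil$. Each box has area at most $\epsilon$. The large requests in one box form a cell.

To verify \eqref{swap}, take two points $(z,a_i)$ and $(z',a_{i'})$ from the same cell. By (P2), $c_ie^{-a_iz}\ge c_{i'}e^{-a_{i'}z}$ and $c_{i'}e^{-a_{i'}z'}=\varphi(z')$. Hence
\[
c_ie^{-a_iz'}\ge c_{i'}e^{-a_{i'}z}e^{-a_i(z'-z)}=\varphi(z')\,e^{-(a_i-a_{i'})(z'-z)}\ge e^{-\epsilon}\varphi(z').
\]

It remains to count the cells. By the first consequence above, each ascending diagonal of a grid contains at most one occupied box. Grid $l$ therefore has at most $2G_l-1\le1+2\sqrt{2L\beta_l}$ cells. From $\ln x\le x-1$, we get
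\[
\beta_l\le\varphi_{l-1}\left(\frac1{\varphi_l}-\frac1{\varphi_{l-1}}\right).
\]
The Cauchy--Schwarz inequality, a telescoping sum and \eqref{sumphi} then give
\[
\sum_{l=1}^{l^*}\sqrt{\beta_l}\le\Big(\sum_{l=1}^{l^*}\varphi_{l-1}\Big)^{1/2}\Big(\frac1{\varphi_{l^*}}\Big)^{1/2}\le\sqrt{(\kappa+1)L}.
\]
The number of cells is at most $\kappa L-1+2\sqrt{2(\kappa+1)}\,L\le(2\kappa+3)L-1$. This completes the proof.

\section{Proof of the Upper Bound in Theorem \ref{T3}}\label{AT3u}
Start from the plan chosen in Section IV-A, and put $C=2\kappa+6$. We construct a plan with at most $CL+1$ modes and objective at most $(1+6\epsilon)V$. The new modes are first given transmission times that sum to $1+2\epsilon$. These times are normalized at the end.

\emph{1) Four kinds of requests.} A request is \emph{top} if its power exceeds $1/2$. Each mode has at most one such layer, so the top requests have mass at most $1$. Large requests were defined in Section IV-B. All other requests have price at most $\epsilon$. We call the first unit of mass among them \emph{medium}, or all of them if their mass is less than $1$. The rest are \emph{small}.

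The top, large, medium and small requests occupy consecutive intervals of the request order. For each $\omega$, the small requests thus form a suffix of the mode, which we call its \emph{tail}. We call the remaining prefix its \emph{head}. If the head has $k$ layers, then
\begin{equation}\label{split}
P(\mathbf u)=P(\text{head})+q^kP(\text{tail}).
\end{equation}

\emph{2) Blocks, cells and groups.} List the top and medium requests in order, and cut this list into \emph{blocks} of mass $\epsilon$. The last block may be lighter. There are at most $2L$ blocks. Partition the large requests into the cells of Lemma \ref{cells}.

Next, sort the outcomes $\omega$ by decreasing $P(\text{tail})$ and cut them into $L$ \emph{groups} of probability $\epsilon$. Let $B_r$ be the largest value of $P(\text{tail})$ in group $r$. By \eqref{split}, a head from group $r<L$ can be followed by any sequence $\mathbf v$ with $P(\mathbf v)\le B_{r+1}$ without violating the power limit.

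\emph{3) Selecting heads.} Associate with $\omega$ the vector that lists the number of its requests in each block, the sum of the prices of its requests in each cell, and the indicator of each group. Its dimension is
\[
H\le2L+(2\kappa+3)L-1+L=CL-1.
\]
The vector takes finitely many values. These lie in an affine hyperplane, since the indicators sum to $1$. By Carath\'eodory's theorem, its mean is a convex combination of at most $H$ of its values. Retain the corresponding heads, and use the coefficients as their transmission times. Then:
\begin{itemize}
\item the retained layers from each block have total time equal to the mass of that block;
\item the retained layers from each cell have total time-weighted price equal to the value of that cell;
\item the retained heads from each group have total time $\epsilon$.
\end{itemize}

\emph{4) Building the menu.} Conditioned on group $r$, the tails form a plan whose modes have $P\le B_r$. Lemma \ref{merge} turns this plan into one sequence $\mathbf v^r$ with $P(\mathbf v^r)\le B_r$. Append $\mathbf v^{r+1}$ to every retained head from group $r<L$, and append nothing to the heads from group $L$. Add the mode $\mathbf v^1$ for time $\epsilon$, and add OMA for time $\epsilon$. This gives at most $CL+1$ modes, with total time $1+2\epsilon$. Each $\mathbf v^r$ is transmitted for time $\epsilon$.

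\emph{5) Labeling the layers.} Let $\theta$ denote the factor by which the new labeling multiplies the throughput of a request, before the times are normalized.

Layer $k$ of $\mathbf v^r$ serves the small requests at positions $(k,k+1]$ of the conditional plan of group $r$. They have unconditional mass at most $\epsilon$, so $\theta\ge1$ for them. Call the requests at conditional positions $(0,1]$ \emph{leftover}. Over all $L$ groups, the leftover requests have mass at most $1$.

OMA serves the first block, and the retained layers from each block serve the next block. Each block thus gets layers of sufficient power for a total time $\epsilon$. This gives $\theta\ge1$ to all top and medium requests.

If leftover requests exist, the medium requests have mass exactly $1$, and each of them has at least the power of every leftover request. In that case, take half of the time given to each medium request and use it to serve the leftover requests. Both kinds then have $\theta\ge1/2$. Their total value is at most $2\epsilon$, because their mass is at most $2$ and their prices are at most $\epsilon$.

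Finally, label each retained layer from a cell by drawing a request from that cell in proportion to \emph{value}. By \eqref{swap}, the price-weighted throughput $c_ie^{-a_iz'}$ of the drawn class is at least $e^{-\epsilon}$ times the price of the layer. The time-weighted prices of these layers add up to the value of the cell. Hence $\theta\ge e^{-\epsilon}$ for every large request.

\emph{6) Bounding the objective.} Let $\mathbb E_i$ denote the average over the requests of class $i$, weighted by their original throughput. After the times are normalized, class $i$ has throughput at least $f_i^*\,\mathbb E_i[\theta]/(1+2\epsilon)$. By Jensen's inequality and \eqref{prices}, the new objective satisfies
\[
\Phi\le(1+2\epsilon)\sum_i\frac{w_i}{f_i^*}\,\mathbb E_i\!\left[\frac1\theta\right]=(1+2\epsilon)V\sum_ic_if_i^*\,\mathbb E_i\!\left[\frac1\theta\right].
\]
By (P2), the last sum is the average of $1/\theta$ over all requests, weighted by value. We have $1/\theta\le e^\epsilon$ outside a set of value at most $2\epsilon$, and $1/\theta\le2$ on that set. Since $\epsilon\le1/7$, we also have $e^\epsilon\le1+1.08\epsilon$. Therefore
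\[
\Phi\le(1+2\epsilon)(e^\epsilon+2\epsilon)V\le(1+6\epsilon)V.
\]
Letting $K\to\infty$ and using Lemma \ref{fluid}, we obtain $\Gamma_{CL+1}\le1+6/L$ for every $L\ge7$.

\emph{7) General $m$.} If $2\le m\le7C$, Theorem \ref{T2} gives $\Gamma_m\le2\le1+7C/m$. If $m>7C$, take $L=\lfloor(m-1)/C\rfloor\ge7$. Then $CL+1\le m\le C(L+1)$, so
\[
\Gamma_m\le1+\frac6L\le1+\frac7{L+1}\le1+\frac{7C}m.
\]
Since $7C=14(\lceil R\rceil+4)$, this completes the proof.

\end{document}
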